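# Optimal sketch sizes for rank-constrained least squares in Tucker decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Each update of alternating least squares (ALS) for a rank-$R$ Tucker decomposition of an order $N$ tensor is a rank-constrained regression whose design has $R^{N-1}$ columns. Ma and Solomonik solve it to relative error $\epsilon$, with probability $1-\delta$, from $O(R^{N-1}/(\epsilon^2\delta))$ sampled rows. We show that the optimal number of rows is
$$\Theta\big((R^{N-1}/\epsilon+R/\epsilon^2)\log(1/\delta)\big).$$
Two rounds of sampling attain this bound, whereas one round needs $\Theta(R^{N-1}\log(1/\delta)/\epsilon^2)$ rows. If single entries may be read and the mode size is at least $R/\epsilon$, the $\epsilon^{-2}$ term disappears. For TensorSketch we keep their estimator and lower the sketch size to $O(((R^2+R)^{N-1}+3^{N-1}R/\epsilon^2)/\delta)$, which is optimal for fixed $N$ and $\delta$. The upper bounds follow from a weighted perturbation inequality for the truncated singular value decomposition (SVD) that needs no spectral gap.

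## 1 Introduction

A Tucker decomposition represents a tensor by a small core and one orthonormal factor matrix per mode. It is usually computed by higher-order orthogonal iteration (HOOI) [6], which repeatedly refits the core together with one factor. An exact update reads the whole tensor, and sketching is a way to avoid this cost.

For an order $N$ tensor and Tucker rank $R$, an update is a least squares problem with $d=R^{N-1}$ design columns whose solution must have rank at most $r=R$. Ma and Solomonik [12] solve a sketched unconstrained problem and truncate the answer. They prove that $O(d/(\epsilon^2\delta))$ leverage score samples, or a TensorSketch with $O(3^{N-1}(d^2+d/\epsilon^2)/\delta)$ rows, give relative error $\epsilon$.

Without the constraint, $O(d/\epsilon)$ rows suffice [4]. For arbitrary nonconvex constraints, $\Omega(d/\epsilon^2)$ rows can be necessary even for adaptive algorithms [10]. In this paper we determine where the rank constraint lies between these rates.

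### 1.1 Our Contributions

The analysis in [12] estimates the unconstrained solution to accuracy $\epsilon$ in all $d$ directions. We show that truncation needs this accuracy only in a weighted norm of total weight $2r$, and that accuracy $\sqrt\epsilon$ is enough otherwise. The weights can themselves be computed from an estimate of accuracy $\sqrt\epsilon$. This gives the following results.

- For TensorSketch, the unchanged estimator of [12] needs only $r$ in place of $d$ in the $\epsilon^{-2}$ term. The factor $3^{N-1}$ on $d^2$ drops to $(1+1/R)^{N-1}$. For fixed $N$, both terms are necessary.
- A two-round algorithm reads $O((d/\epsilon+r/\epsilon^2)\log(1/\delta))$ rows. This is optimal in $d,r,\epsilon,\delta$ among all algorithms, with any number of rounds.
- An algorithm that chooses its rows in advance needs $\Omega(d\log(1/\delta)/\epsilon^2)$ of them. The second round therefore saves a factor of order $\min(1/\epsilon,R^{N-2})$ that no analysis of ordinary leverage score sampling can recover.
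- For mode size $s\ge R/\epsilon$, the optimal number of tensor entries to read is $\Theta(sd\log(1/\delta)/\epsilon)$, as for the unconstrained problem.

Like those of [12], our guarantees concern one subproblem, with randomness drawn independently of that subproblem.

### 1.2 Organization

Sections 2 and 3 set up the problem and collect known tools. Section 4 states the results. Section 5 describes the sampling algorithm, and Section 6 counts its operations. Section 7 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. For $Y\in\mathbb R^{d\times n}$, let $[Y]_r$ be a best approximation of rank at most $r$, and put
$$\tau(Y)=\|Y-[Y]_r\|,\qquad |Y|=(YY^T)^{1/2},\qquad \Omega_Y=Y^\dagger Y.$$
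Thus $\Omega_Y$ projects onto the row space of $Y$. Being the distance to a set, $\tau$ is 1-Lipschitz. All projectors are orthogonal, logarithms are natural, and hidden constants are absolute unless stated otherwise.

### 2.2 Tucker Decomposition with ALS

Put $q=N-1$, $d=R^q$ and $M=s^q$. Let $A_1,\dots,A_q\in\mathbb R^{s\times R}$ be the factors held fixed during an update. They have orthonormal columns, and so does
$$P=A_1\otimes\cdots\otimes A_q\in\mathbb R^{M\times d}.$$
We denote the $i$th row of $P$ by $p_i^T$. The update solves
$$\mathrm{OPT}=\min_{\operatorname{rank}Z\le r}\|PZ-B\|^2,\qquad B\in\mathbb R^{M\times n}.\tag{2.1}$$
In HOOI, $B$ is a transposed unfolding of the tensor, $n=s$ and $r=R$. We allow any $1\le r<\min(d,n)$, since for larger $r$ the constraint is vacuous. In particular $R\ge2$.

Let $X=P^TB$, $B^\perp=B-PX$ and $\rho=\|B^\perp\|$. Then
$$\|PZ-B\|^2=\rho^2+\|Z-X\|^2,\qquad \mathrm{OPT}=\rho^2+\tau(X)^2.\tag{2.2}$$
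We call $Z$ *$\epsilon$-accurate* if $\operatorname{rank}Z\le r$ and $\|PZ-B\|^2\le(1+\epsilon)\mathrm{OPT}$.

### 2.3 Previous Work

The closest work is [12], whose bounds are the best we know of for (2.1). Malik and Becker [14] sketch a version of Tucker-ALS with unconstrained subproblems. Diao et al. [7] and Fahrbach et al. [9] study Kronecker regression without a rank constraint. Pilanci and Wainwright [19] treat convex constraints, including the nuclear norm ball.

In the query model, Chen and Price [4] obtain the rate $d/\epsilon$ for unconstrained regression, and Dolbeault and Chkifa [8] give bounds in expectation. Gajjar et al. [10] obtain $\widetilde O(d/\epsilon)$ for convex constraints and $\widetilde O(d/\epsilon^2)$ for general ones. They also prove an adaptive $\Omega(d/\epsilon^2)$ lower bound for the constraint set $\{-1,1\}^d$. Their upper bounds improve when the feasible set lies in a small ellipsoid, which the set of low-rank matrices does not.

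Our proofs borrow several ideas. Identity (A.3) is from the analysis of principal components by Reiss and Wahl [20, Lemma 2.6]. Gap-free bounds for reduced-rank projections under Gaussian noise appear in Rohde [21]. The threshold $\tau(Y)^2/r$ and the resulting total weight $2r$ come from the ridge leverage scores of Cohen, Musco and Musco [5]. We boost confidence by the Nemirovski–Yudin median rule, as presented in [11]. Sampling a tensor index one mode at a time follows [3, 13]. The moment calculation in Lemma A.4 uses Pagh's Fourier factorization [17] and resembles calculations for Kronecker trace estimators [15]. Hiding a few altered responses is a standard route to query lower bounds; see, for example, [16].

## 3 Background on Sketching

### 3.1 TensorSketch

**Definition 1 (TensorSketch [17]).** For $t\in[q]$, let $h_t:[s]\to\mathbb Z_m$ be 3-wise independent and $\xi_t:[s]\to\{\pm1\}$ be 4-wise independent. All values are uniform, and the $2q$ maps are mutually independent. Column $(i_1,\dots,i_q)$ of $S\in\mathbb R^{m\times M}$ has the single nonzero entry $\prod_t\xi_t(i_t)$, located in row $\sum_th_t(i_t)\bmod m$.

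**Lemma 3.1 (Approximate Matrix Multiplication [2]).** For fixed $F,F'$ with $M$ rows, with probability at least $1-\delta$,
$$\|F^T(S^TS-I)F'\|^2\le\frac{2+3^q}{m\delta}\|F\|^2\|F'\|^2.$$

### 3.2 Leverage Score Sampling

A leverage score sampling matrix $S$ has $m$ independent rows $e_i^T/\sqrt{m\pi_i}$, where $i$ is drawn with probability $\pi_i=\|p_i\|^2/d$. It satisfies $\mathbb E\|SF\|^2\le\|F\|^2$ for every fixed $F$. For a Kronecker product $P$, the distribution $\pi$ is a product over the modes.

**Lemma 3.2 (Matrix Chernoff Bound [22]).** $\Pr[\sigma_{\min}(SP)^2<1/2]\le d\,e^{-m/(8d)}$.

The next result lets us avoid reading $d\log d$ rows. It is [8, Theorem 1.1, equation (2)] for the uniform measure on a finite set, with $4d$ samples and $\kappa=0$.

**Lemma 3.3 (Constant Oversampling [8]).** Given a matrix $F$ of full column rank $d\ge2$, a randomized polynomial-time algorithm selects $4d$ rows and positive weights using $F$ alone. For every fixed vector $b$, the weighted least squares solution $x$ on these rows satisfies
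$$\mathbb E\|Fx-b\|^2\le5\min_y\|Fy-b\|^2.$$

## 4 Sketch Sizes for Rank-constrained Linear Least Squares

We first state the upper bounds, for $0<\epsilon\le1$ and $0<\delta\le1/2$.

**Theorem 4.1 (TensorSketch).** There is an absolute constant $C$ with the following property. Let $S$ be a TensorSketch matrix with
$$m\ge\frac C\delta\left((R^2+R)^{q}+\frac{3^{q}\,r}{\epsilon^2}\right).$$
Then $[(SP)^\dagger SB]_r$ is $\epsilon$-accurate with probability at least $1-\delta$.

**Theorem 4.2 (Two-round Row Sampling).** Algorithm 1 reads
$$O\left(\Big(\frac d\epsilon+\frac r{\epsilon^2}\Big)\log\frac1\delta\right)$$
rows of $B$ in two rounds and returns an $\epsilon$-accurate solution with probability at least $1-\delta$. In one round, $O(d\log(1/\delta)/\epsilon^2)$ rows suffice.

**Theorem 4.3 (Two-round Entry Sampling).** A variant of Algorithm 1 has the same guarantee and reads
$$O\left(\Big(\frac{nd}\epsilon+\frac{r\min(d,n)}{\epsilon^2}\Big)\log\frac1\delta\right)$$
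entries of $B$. For $n\ge r/\epsilon$ this is $O(nd\log(1/\delta)/\epsilon)$.

Theorems 4.2 and 4.3 use only that $P$ has orthonormal columns. After a change of basis, they apply to every design matrix of rank $d$. The lower bounds already hold for Kronecker products.

**Theorem 4.4 (Lower Bounds for Sampling).** Let $\epsilon\le1/10$, $\delta\le1/16$ and $\lfloor s/R\rfloor^q\ge\log(1/\delta)/\epsilon^2$. There is a Kronecker product $P$ with the following property. An algorithm that is $\epsilon$-accurate with probability at least $1-\delta$ for every $B$ must read, in the worst case,

1. $\Omega(nd\log(1/\delta)/\epsilon)$ entries;
2. $\Omega((d/\epsilon+r/\epsilon^2)\log(1/\delta))$ rows;
3. $\Omega(d\log(1/\delta)/\epsilon^2)$ rows, if its rows are chosen independently of $B$.

**Theorem 4.5 (Lower Bounds for Oblivious Sketches).** Let $\epsilon\le1/10$, $2r\le\min(d,n)$ and $M\ge20d/\epsilon^2$. Let $S\in\mathbb R^{m\times M}$ have a distribution that depends on neither $P$ nor $B$. Suppose that some function of $(P,S,SB)$ is $\epsilon$-accurate with probability at least $0.9$, for every Kronecker product $P$ and every $B$. Then $m=\Omega(r/\epsilon^2)$. If $S$ is a TensorSketch with 4-wise independent $h_t$, then also $m\ge0.9\binom R2^q$.

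Table 1 compares the bounds.

| Access to $B$ | Upper bound of [12] | Our upper bound | Our lower bound |
|---|---|---|---|
| TensorSketch | $3^q(d^2+d/\epsilon^2)/\delta$ | $((1+1/R)^qd^2+3^qr/\epsilon^2)/\delta$ | $4^{-q}d^2+r/\epsilon^2$ |
| Rows, one round | $d/(\epsilon^2\delta)$ | $d\log(1/\delta)/\epsilon^2$ | matching |
| Rows, adaptive | $d/(\epsilon^2\delta)$ | $(d/\epsilon+r/\epsilon^2)\log(1/\delta)$ | matching |
| Entries, $n\ge r/\epsilon$ | $nd/(\epsilon^2\delta)$ | $nd\log(1/\delta)/\epsilon$ | matching |

*Table 1: Bounds up to absolute constants. For Tucker-ALS, $q=N-1$, $d=R^{N-1}$, $r=R$ and $n=s$. The sampling bound of [12] suppresses a further $O(d\log(d/\delta))$ rows.*

## 5 Two-round Sampling via Weighted Leverage Scores

The first round estimates $X$ well enough to locate the directions in which truncation is sensitive. The second round samples those directions more heavily.

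**Definition 2 (Truncation Weights).** Let $|Y|=\sum_{j=1}^d\sigma_ju_ju_j^T$ be an eigendecomposition with $\sigma_1\ge\dots\ge\sigma_d$. Define
$$W(Y)=\sum_{j=1}^dw_ju_ju_j^T,\qquad w_j=\min\Big(1,\frac{r\sigma_j^2}{\tau(Y)^2}\Big),$$
and set $W(Y)=0$ if $\tau(Y)=0$.

The first $r$ weights sum to at most $r$, and so do the remaining ones. Hence
$$0\preceq W(Y)\preceq I,\qquad\operatorname{tr}W(Y)\le2r.\tag{5.1}$$

We use three subroutines, in which $V$ is a positive definite $d\times d$ matrix.

- **Coarse.** Draw a leverage score sampling matrix $S_0$ with $\lceil8d\log(20d)\rceil$ rows, without reading $B$. If $\sigma_{\min}(S_0P)^2<1/2$, return $0$. Otherwise apply Lemma 3.3 to $S_0P$, read the $4d$ selected rows of $S_0B$, and return the weighted least squares solution.
- **Correct$(Y,V,m)$.** Draw $m$ independent indices $i$ from $\pi_i=p_i^TVp_i/\operatorname{tr}V$ and return
$$Y+\frac1m\sum_{i\text{ drawn}}\frac{p_i\,(B-PY)(i,:)}{\pi_i}.\tag{5.2}$$
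- **Select$_V$.** Given $k$ candidates, measure distances by $\|V^{1/2}(Y-Y')\|$. For each candidate, find the smallest closed ball centered at it that contains more than $k/2$ candidates. Return a candidate with the smallest radius.

> **Algorithm 1 (Two-Round-RCLS).**
>
> 1. Set $\eta=\epsilon/132$, $k=\lceil4\log(3/\delta)\rceil$, $m_1=\lceil4\cdot10^5d/\eta\rceil$ and $m_2=\lceil180(2r+\eta d)/\eta^2\rceil$.
> 2. $X_0\leftarrow$ Select$_I$ of $k$ independent runs of Coarse.
> 3. $X_1\leftarrow$ Select$_I$ of $k$ independent runs of Correct$(X_0,I,m_1)$.
> 4. $V\leftarrow W(X_1)+\eta I$.
> 5. $X_2\leftarrow$ Select$_V$ of $k$ independent runs of Correct$(X_1,V,m_2)$.
> 6. Return $[X_2]_r$.

The indices drawn in lines 2 and 3 do not depend on $B$, so together they form one round. Line 5 is the second round. We have not optimized the constants.

For Theorem 4.3, only line 5 changes. Put $Y=X_1$, and let $U\in\mathbb R^{n\times\ell}$ be an orthonormal basis of its row space, so that $\ell\le\min(d,n)$. If $\ell=0$, set $X_2=Y$. Otherwise, each run draws $\ell m_2$ independent pairs $(i,j)$ with probability $\pi_i\pi'_j$, where $\pi'_j=\|U(j,:)\|^2/\ell$, and returns
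$$Y+\Bigg(\frac1{\ell m_2}\sum_{(i,j)\text{ drawn}}\frac{(B-PY)(i,j)}{\pi_i\pi_j'}\;p_i\,U(j,:)\Bigg)U^T.\tag{5.3}$$

## 6 Cost Analysis

We take $n=s$, $r=R$ and constant $\delta$, and assume random access to $B$. The matrix $P$ is never formed.

**Drawing an index.** Sampling tables for the leverage scores of all factors cost $O(qsR)$. For $V=W(X_1)+\eta I$, the distribution $\pi$ is a mixture of the leverage score distribution and the distributions $i\mapsto(Pu_j)(i)^2$. The mixture weights are proportional to $\eta d$ and the $w_j$.

To sample from $(Pu)(i)^2$ for a unit vector $u$, reshape $u$ into an $R\times R^{q-1}$ matrix $\bar U$. The other factors are orthonormal, so the marginal probability of $i_1$ is
$$\|A_1(i_1,:)\bar U\|^2\le\|A_1(i_1,:)\|^2.$$
Rejection sampling from the leverage scores of $A_1$ therefore takes $R$ trials in expectation, each of cost $O(d)$. Given $i_1$, what remains is the same task with $q-1$ factors. An index thus costs $O(Rd)$ in expectation.

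**Total cost.** Evaluating $\pi_i$ and a term of (5.2) costs $O(sd)$. The two SVDs and the calls to Select cost $O(sd^2)$. Coarse costs $O(sd^2)+\mathrm{poly}(d)$. The expected cost of Algorithm 1 is therefore
$$O\big(sd\,(d/\epsilon+R/\epsilon^2)\big)+\mathrm{poly}(d).$$
A term of the sum in (5.3) costs $O(d^2)$, so the entry variant has expected cost
$$O(sd^2/\epsilon)+\mathrm{poly}(d)/\epsilon^2.$$

By comparison, directly forming the estimator analyzed in [12] costs $O(sd^2/\epsilon^2)$. The implementation in [12] lowers the cost per row by a randomized SVD, a step that lies outside both their theorems and ours.

## 7 Conclusions

For row sampling, a rank-$r$ constraint adds $\Theta(r\log(1/\delta)/\epsilon^2)$ rows to the unconstrained complexity, and two rounds are needed to achieve this in general. For entry sampling with $n\ge r/\epsilon$, the constraint costs only a constant factor. For TensorSketch with fixed order $N\ge3$ and constant failure probability, the sketch size of a HOOI update is $\Theta(R^{2(N-1)}+R/\epsilon^2)$.

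We have not determined the best dependence of the TensorSketch bound on $N$ and $\delta$, or the entry complexity when both $n$ and $d$ are below $r/\epsilon$. We have also not tested the two-round algorithm experimentally.

## Appendix A Detailed Proofs of the Upper Bounds

Section A.1 proves a deterministic bound on the error of truncation. Sections A.2 and A.3 verify its hypotheses for TensorSketch and for two-round sampling.

### A.1 Error Bound for Truncating a Perturbed Solution

The first lemma is a standard form of the Araki–Yamagami inequality [1].

**Lemma A.1.** Let $\mu\ge0$ and $\phi(x)=\min(|x|,\mu)$. Then $\|\phi(|X|)-\phi(|Y|)\|\le\sqrt2\,\|X-Y\|$.

*Proof.* Let $F,F'$ be symmetric, with orthonormal eigenbases $v_i,v'_j$ and eigenvalues $\lambda_i,\lambda'_j$. Since $\phi$ is 1-Lipschitz,
$$\|\phi(F)-\phi(F')\|^2=\sum_{i,j}(\phi(\lambda_i)-\phi(\lambda'_j))^2\langle v_i,v'_j\rangle^2\le\|F-F'\|^2.$$
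Take $F=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$, and form $F'$ from $Y$ in the same way. As $\phi$ is even, the upper left block of $\phi(F)$ is $\phi(|X|)$, and likewise for $F'$. Finally, $\|F-F'\|^2=2\|X-Y\|^2$. ∎

**Theorem A.2 (Weighted Perturbation Bound).** For any $X,Y,E\in\mathbb R^{d\times n}$, put
$$f=\|Y-X\|,\qquad e=\|E\|,\qquad g=\|W(Y)^{1/2}E\,\Omega_Y\|.$$
Then
$$\|[X+E]_r-X\|^2\le\tau(X)^2+6\,\tau(Y)\,g+16\,fe+50\,e^2.$$

*Proof.* Write $|X|=\sum_{j=1}^d\sigma_ju_ju_j^T$ with nonincreasing $\sigma_j$, and let $\Pi=\sum_{j\le r}u_ju_j^T$. Let $\widehat\Pi$ project onto $r$ leading eigenvectors of $|X+E|$, chosen so that $[X+E]_r=\widehat\Pi(X+E)$. Set
$$D=\Pi-\widehat\Pi,\qquad\Delta=\|(I-\widehat\Pi)X\|^2-\tau(X)^2=\langle D,XX^T\rangle.$$
Then $\|D\|_2\le1$ and $\Delta\ge0$. By orthogonality,
$$\|[X+E]_r-X\|^2=\tau(X)^2+\Delta+\|\widehat\Pi E\|^2\le\tau(X)^2+\Delta+e^2.\tag{A.1}$$
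The choice of $\widehat\Pi$ gives $\langle D,(X+E)(X+E)^T\rangle\le0$. Expanding this yields
$$\Delta\le2|\langle DX,E\rangle|+e^2.\tag{A.2}$$

*Step 1: bounds on $D$.* Let $\mu=\sigma_r$ and $a_j=\|Du_j\|^2$. For $j\le r$ we have $Du_j=(I-\widehat\Pi)u_j$, so $u_j^TDu_j=a_j$. For $j>r$ we have $Du_j=-\widehat\Pi u_j$, so $u_j^TDu_j=-a_j$. Since $\operatorname{tr}D=0$,
$$\sum_{j\le r}a_j=\sum_{j>r}a_j=\tfrac12\|D\|^2,\qquad\Delta=\sum_j|\sigma_j^2-\mu^2|\,a_j.\tag{A.3}$$
Let $\phi$ be as in Lemma A.1. From $(\mu-\phi(\sigma_j))^2\le(\sigma_j-\mu)^2\le|\sigma_j^2-\mu^2|$ we obtain
$$\|D(|X|-\mu I)\|\le\sqrt\Delta,\qquad\|(\mu I-\phi(|X|))D\|\le\sqrt\Delta.\tag{A.4}$$
Moreover, $a_j\le1$ and $\sum_{j\le r}\sigma_j^2a_j\le\|(I-\widehat\Pi)X\|^2$. Hence
$$\|D\|^2\le2r,\qquad\mu^2\|D\|^2\le2(\tau(X)^2+\Delta).\tag{A.5}$$

*Step 2: moving the singular values to the left of $D$.* Let $K=\phi(|Y|)$. We decompose
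$$D|X|-KD=D(|X|-\mu I)+(\mu I-\phi(|X|))D+(\phi(|X|)-K)D.$$
By (A.4) and Lemma A.1, this matrix has norm at most $2\sqrt\Delta+\sqrt2f$.

Take a polar decomposition $X=|X|O$ with $\|O\|_2\le1$. We also have $\|X(I-\Omega_Y)\|=\|(X-Y)(I-\Omega_Y)\|\le f$. Therefore
$$\|DX-KDO\,\Omega_Y\|\le2\sqrt\Delta+(1+\sqrt2)f.$$
Since $\langle KDO\,\Omega_Y,E\rangle=\langle DO,KE\,\Omega_Y\rangle$, the Cauchy–Schwarz inequality gives
$$|\langle DX,E\rangle|\le\|D\|\,\|KE\,\Omega_Y\|+\big(2\sqrt\Delta+(1+\sqrt2)f\big)e.\tag{A.6}$$

*Step 3: comparison with the weights.* Let $\sigma'_j$ be the eigenvalues of $|Y|$, and let $w_j$ be the weights of $W(Y)$. By (A.5) and $\tau(X)\le\tau(Y)+f$,
$$\|D\|\min(\sigma'_j,\mu)\le\sqrt2\min\big(\sqrt r\,\sigma'_j,\ \tau(Y)+f+\sqrt\Delta\big)\le\sqrt2\big(\tau(Y)\sqrt{w_j}+f+\sqrt\Delta\big).$$
The matrices $K$ and $W(Y)$ are diagonal in the same orthonormal basis, so
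$$\|D\|\,\|KE\,\Omega_Y\|\le\sqrt2\,\tau(Y)g+\sqrt2\,(f+\sqrt\Delta)\,e.$$
Substituting into (A.6) and then (A.2) gives
$$\Delta\le2\sqrt2\,\tau(Y)g+2(1+2\sqrt2)fe+2(2+\sqrt2)\sqrt\Delta\,e+e^2.$$
The third term is at most $\Delta/2+2(2+\sqrt2)^2e^2$. Thus $\Delta\le6\tau(Y)g+16fe+49e^2$, and (A.1) completes the proof. ∎

**Corollary A.3.** Let $X=P^TB$ and $\eta=\epsilon/132$. If $f^2\le\eta\rho^2$, $e^2\le2\eta\rho^2$ and $g\le\eta\rho$, then $[X+E]_r$ is $\epsilon$-accurate.

*Proof.* We have $\tau(Y)\le\tau(X)+\rho$. The three error terms of Theorem A.2 therefore sum to at most
$$\eta\big(6\tau(X)\rho+(6+23+100)\rho^2\big)\le132\,\eta\,(\tau(X)^2+\rho^2).$$
Now apply (2.2). ∎

### A.2 TensorSketch for Rank-constrained Least Squares

Put $H=S^TS-I$. When one of the two matrices in Lemma 3.1 is $P$, the factor $3^qR^q$ can be reduced to $(R+1)^q$.

**Lemma A.4 (Second Moment for a Kronecker Product).** If $m\ge2^q$, then for every fixed $F$ with $M$ rows,
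$$\mathbb E\|P^THF\|^2\le\frac{4(R+1)^q}{m}\|F\|^2.$$

*Proof.* Let $\zeta$ be a primitive $m$th root of unity. For $\omega\in\mathbb Z_m$, set $z_{t,\omega}(i)=\xi_t(i)\zeta^{\omega h_t(i)}$. Then
$$S^TS=\frac1m\sum_\omega\bigotimes_tz_{t,\omega}z_{t,\omega}^*.$$
Let $Q_t=A_tA_t^T$ and $Q=PP^T=\bigotimes_tQ_t$. We have $\mathbb E[S^TS]=I$, and the modes are independent. Hence
$$\mathbb E[HQH]=\frac1{m^2}\sum_{\omega,\omega'}\bigotimes_tT_t(\omega,\omega')-Q,\qquad T_t(\omega,\omega')=\mathbb E\big[z_{t,\omega}z_{t,\omega}^*Q_tz_{t,\omega'}z_{t,\omega'}^*\big].$$
Entry $(j,l)$ of $T_t(\omega,\omega')$ equals
$$\sum_{i,i'}Q_t(i,i')\;\mathbb E[\xi_t(j)\xi_t(i)\xi_t(i')\xi_t(l)]\;\mathbb E\,\zeta^{\omega(h_t(j)-h_t(i))+\omega'(h_t(i')-h_t(l))}.$$
The sign expectation equals 1 in three disjoint cases and vanishes otherwise:

- $i=j$ and $i'=l$, where the last factor is $1$;
- $j=l\ne i=i'$, where the last factor is $\mathbf 1[\omega=\omega']$;
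- $j=i'\ne i=l$, where the last factor is $\mathbf 1[\omega=-\omega']$.

Writing $\Lambda_t$ for the diagonal part of $Q_t$, we obtain the symmetric matrix
$$T_t(\omega,\omega')=Q_t+\mathbf 1[\omega=\omega'](RI-\Lambda_t)+\mathbf 1[\omega=-\omega'](Q_t-\Lambda_t).$$
Both $Q_t$ and $\Lambda_t$ lie between $0$ and $I$. The three summands therefore have spectral norms at most $1$, $R$ and $1$.

Each pair with $\omega\ne\pm\omega'$ contributes $Q/m^2$, so these pairs together contribute at most $Q$. At most $m$ pairs satisfy only $\omega=\omega'$, at most $m$ satisfy only $\omega=-\omega'$, and at most two satisfy both. Using $m\ge2^q$,
$$\mathbb E[HQH]\preceq\left(\frac{(R+1)^q+2^q}m+\frac{2(R+2)^q}{m^2}\right)I\preceq\frac{4(R+1)^q}mI.$$
The claim follows from $\|P^THF\|^2=\operatorname{tr}(F^THQHF)$. ∎

*Proof of Theorem 4.1.* Let $\eta=\epsilon/132$, and choose $C$ so that
$$m\delta\ge64\big(R^q(R+1)^q+3^qr/\eta^2\big).$$
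By the inequality of arithmetic and geometric means and $3R\ge R+1$, this implies $m\delta\ge128(R+1)^q\sqrt r/\eta$. Thus $\theta=16(R+1)^q/(m\delta)$ satisfies
$$\theta d\le\tfrac14,\qquad\theta\le\frac\eta{8\sqrt r}.$$

Let $W=W(X)$, $G=P^THP$ and $\Xi=P^THB^\perp$. Apply Lemma A.4 and Markov's inequality with $F=P$, $F=B^\perp$ and $F=PW^{1/2}$. Apply Lemma 3.1 to $PW^{1/2}$ and $B^\perp$. Allow failure probability $\delta/4$ for each. By (5.1) and the symmetry of $G$, with probability at least $1-\delta$,
$$\|G\|^2\le\theta d,\qquad\|\Xi\|^2\le\theta\rho^2,\qquad\|W^{1/2}G\|^2\le2r\theta,$$
$$\|W^{1/2}\Xi\|^2\le\frac{8(2+3^q)r}{m\delta}\rho^2\le\frac{\eta^2\rho^2}4.$$

On this event $\|G\|_2\le1/2$, so $SP$ has full column rank. Put $E=(SP)^\dagger SB-X$. Since $P^TB^\perp=0$, the normal equations read $(I+G)E=\Xi$. Hence $\|E\|^2\le4\theta\rho^2\le\eta\rho^2$, and
$$\|W^{1/2}E\|\le\|W^{1/2}\Xi\|+\|W^{1/2}G\|\,\|E\|\le\big(\eta/2+2\sqrt{2r}\,\theta\big)\rho\le\eta\rho.$$
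Corollary A.3 now applies with $Y=X$. ∎

### A.3 Two-round Sampling for Rank-constrained Least Squares

We analyze the three subroutines and then combine them.

**Lemma A.5 (Coarse).** With probability at least $0.9$, the output $Y$ of Coarse satisfies $\|Y-X\|^2\le480\rho^2$.

*Proof.* By Lemma 3.2, the event $\mathcal G=\{\sigma_{\min}(S_0P)^2\ge1/2\}$ has probability at least $0.95$. Fix $S_0$ in $\mathcal G$. Summing Lemma 3.3 over the columns gives
$$\mathbb E\big[\|S_0(PY-B)\|^2\mid S_0\big]\le5\|S_0B^\perp\|^2.$$
We also have
$$\|Y-X\|^2\le2\|S_0P(Y-X)\|^2\le4\|S_0(PY-B)\|^2+4\|S_0B^\perp\|^2.$$
Therefore $\mathbb E[\mathbf 1_{\mathcal G}\|Y-X\|^2]\le24\rho^2$. Markov's inequality adds failure probability at most $0.05$. ∎

**Lemma A.6 (Correct).** For fixed $Y$ and $V$, the output $Y'$ of (5.2) satisfies
$$\mathbb E\|V^{1/2}(Y'-X)\|^2\le\frac{\operatorname{tr}V}m\big(\rho^2+\|Y-X\|^2\big).$$
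The output of (5.3) satisfies the same bound with $m=m_2$, when $X$ on the left is replaced by $\bar X=Y+(X-Y)\Omega_Y$.

*Proof.* A row with $\pi_i=0$ has $p_i=0$. Each summand of (5.2) therefore has mean $P^T(B-PY)=X-Y$. Its second moment in the weighted norm is
$$\sum_{i:\,\pi_i>0}\frac{p_i^TVp_i}{\pi_i}\|(B-PY)(i,:)\|^2\le\operatorname{tr}V\cdot\|B-PY\|^2.$$
In the same way, each summand of (5.3) has mean $(X-Y)U$ and weighted second moment at most $\ell\operatorname{tr}V\cdot\|B-PY\|^2$. Averaging divides the variance by the number of samples, and multiplication by $U^T$ preserves the norm. Both claims now follow from (2.2). ∎

**Lemma A.7 (Select; cf. [11]).** Suppose each of $k\ge4\log(3/\delta)$ independent candidates lies within distance $a$ of a fixed matrix with probability at least $0.9$. Then, with probability at least $1-\delta/3$, Select returns a candidate within distance $3a$ of that matrix. In particular, if each candidate has mean squared distance at most $v$, the selected one has squared distance at most $90v$ with this probability.

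*Proof.* Call a candidate good if it lies within distance $a$. By Hoeffding's inequality, more than $k/2$ candidates are good, except with probability $e^{-0.32k}\le\delta/3$. Every good candidate then has radius at most $2a$, and hence so does the selected one. Its ball contains a majority of the candidates, and thus a good one. The last statement follows from Markov's inequality with $a^2=10v$. ∎

*Proof of Theorem 4.2.* We condition on the earlier lines in turn. Each of lines 2, 3 and 5 fails with probability at most $\delta/3$.

Lemmas A.5 and A.7 give $\|X_0-X\|^2\le4320\rho^2$. Lemmas A.6 and A.7 then give
$$\|X_1-X\|^2\le90\cdot\frac d{m_1}\cdot4321\rho^2\le\eta\rho^2.\tag{A.7}$$
By (5.1), $\operatorname{tr}V\le2r+\eta d$. For $E=X_2-X$, the same two lemmas give
$$\|W(X_1)^{1/2}E\|^2+\eta\|E\|^2=\|V^{1/2}E\|^2\le90\cdot\frac{2r+\eta d}{m_2}\cdot2\rho^2\le\eta^2\rho^2.\tag{A.8}$$
Corollary A.3 applies with $Y=X_1$. The algorithm reads at most $k(4d+m_1+m_2)$ rows, which is the stated bound.

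For the one-round claim, replace $\eta$ by $\eta^2$ in $m_1$ and return $[X_1]_r$. Then (A.7) becomes $\|X_1-X\|\le\eta\rho$, and Corollary A.3 applies with $Y=X$ and $E=X_1-X$. ∎

*Proof of Theorem 4.3.* Let $Y=X_1$. The bound (A.7) is unchanged, and (A.8) now holds with $E'=X_2-\bar X$ in place of $E$. If $\ell=0$, this is trivial because $E'=0$. The full error $E=X_2-X$ satisfies
$$E\,\Omega_Y=E',\qquad E(I-\Omega_Y)=(Y-X)(I-\Omega_Y).$$
Hence $g\le\eta\rho$ and $e^2\le\|E'\|^2+f^2\le2\eta\rho^2$, so Corollary A.3 applies. The algorithm reads at most $k(n(4d+m_1)+\ell m_2)$ entries, and $\ell\le\min(d,n)$. ∎

## Appendix B Detailed Proofs of the Lower Bounds

### B.1 Lower Bounds for Sampling

*Proof of Theorem 4.4.* Let the columns of each $A_t$ be normalized indicators of $R$ disjoint sets of size $\lfloor s/R\rfloor$. The columns of $P$ are then normalized indicators of $d$ disjoint *blocks*, each with $L=\lfloor s/R\rfloor^q$ rows. We may assume that the algorithm makes at most $m$ queries and always outputs a matrix of rank at most $r$.

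*A common argument.* We compare an input $B_0$ with an input $B_1$ that differs from it in one column, on a uniformly random set $T$ of $\alpha L$ rows of one block. Here $\epsilon^2\le\alpha\le1/4$. A fixed set of at most $\nu\le L/2$ rows of that block avoids $T$ with probability at least
$$\prod_{i=0}^{\lfloor\nu\rfloor-1}\Big(1-\frac{\alpha L}{L-i}\Big)\ge(1-2\alpha)^\nu\ge e^{-4\alpha\nu}.$$
Run the algorithm on both inputs with the same random bits. If the run on $B_0$ reads no altered entry, the outputs coincide.

In each construction below we give a number $\kappa$ such that, with probability at least $1/4$ before $T$ is drawn, both of the following hold:

- the output on $B_0$ is not $\epsilon$-accurate for $B_1$, whatever $T$ is;
- the run on $B_0$ reads at most $\nu=4m/\kappa$ entries in the chosen block and column.

It follows that either $\nu>L/2$ or $\delta\ge\frac14e^{-4\alpha\nu}$. Since $L\ge\log(1/\delta)/\epsilon^2$ and $\delta\le1/16$, both cases give
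$$m\ge\frac{\kappa\log(1/\delta)}{32\,\alpha}.\tag{B.1}$$

*Part 1.* Choose $\alpha\in[\epsilon,2\epsilon]$ with $\alpha L$ an integer. Pick a block $a\in[d]$ and a column $j\in[n]$ uniformly, and set
$$B_0=0,\qquad B_1=L^{-1/2}\,\mathbf 1_Te_j^T.$$
The only $\epsilon$-accurate output for $B_0$ is $0$. For $B_1$, the matrix $P^TB_1=\alpha e_ae_j^T$ has rank one, so $\mathrm{OPT}=\alpha(1-\alpha)$. The output $0$ has cost $\alpha>(1+\epsilon)\mathrm{OPT}$.

Any fixed run on $B_0$ reads at most $4m/(nd)$ entries in at least three quarters of the block–column pairs. Both conditions therefore hold with probability at least $\frac34(1-\delta)$ for $\kappa=nd$, and (B.1) proves part 1.

A row has $n$ entries, so $\Omega(d\log(1/\delta)/\epsilon)$ rows are also necessary. This construction applies equally to the unconstrained problem.

*Parts 2 and 3.* Let $\gamma=3\epsilon$, and choose $\alpha\in[\gamma^2,2\gamma^2]$ with $\alpha L$ an integer. Independently draw a uniform injection $\psi:[r+1]\to[d]$ and a uniform $j\in[r+1]$. With $T$ inside block $\psi(j)$, set
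$$B_0=P\sum_{l=1}^{r+1}e_{\psi(l)}e_l^T,\qquad B_1=B_0-\frac\gamma{\alpha\sqrt L}\,\mathbf 1_Te_j^T.$$
The matrix $X=P^TB_1$ has $r+1$ nonzero columns, and they are orthogonal. Column $j$ has norm $1-\gamma$, and the others have norm 1. Thus $\tau(X)=1-\gamma$. Also $\rho^2\le\|B_1-B_0\|^2=\gamma^2/\alpha\le1$, so $\mathrm{OPT}\le2$.

Let $Z$ be the output on $B_0$. It annihilates some unit vector $v$ supported on $[r+1]$, which we choose as a function of $Z$. Then
$$\|Z-X\|^2-\tau(X)^2\ge\|Xv\|^2-(1-\gamma)^2=(1-v_j^2)(2\gamma-\gamma^2).$$
If $v_j^2\le1/2$, this exceeds $2\epsilon\ge\epsilon\,\mathrm{OPT}$. At most one coordinate has $v_l^2>1/2$, and $j$ is independent of the run on $B_0$. The first condition therefore holds with probability at least $1/2$.

The run on $B_0$ reads at most $m/(r+1)$ rows of block $\psi(j)$ in expectation. If the rows are chosen independently of $B$, this expectation is at most $m/d$, because $\psi(j)$ is uniform on $[d]$. By Markov's inequality, the second condition holds with probability at least $3/4$, for $\kappa=r+1$ in general and for $\kappa=d$ in the nonadaptive case.

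Now (B.1) gives $\Omega(r\log(1/\delta)/\epsilon^2)$ and $\Omega(d\log(1/\delta)/\epsilon^2)$ rows, respectively. Together with the row bound from part 1, this proves parts 2 and 3. ∎

### B.2 Lower Bounds for Oblivious Sketches

We use Szarek's entropy estimate for the Grassmannian, in the form given by Pajor [18]. It states that covering the rank-$r$ projectors on $\mathbb R^{2r}$ by Frobenius balls of radius $\beta\sqrt r$ takes at least $(c/\beta)^{r^2}$ balls, for an absolute constant $c>0$. Fix a sufficiently small absolute $\beta$. A maximal separated set is then a family $\mathcal F$ of at least $e^{10r^2}$ such projectors, with pairwise distances at least $\beta\sqrt r$.

*Proof of Theorem 4.5.*

*The bound $\Omega(r/\epsilon^2)$.* By padding $B$ with zero columns, we may assume $n=2r$. Draw the $A_t$ independently and uniformly among matrices with orthonormal columns. Then $\mathbb E[Pe_ae_b^TP^T]=\mathbf 1[a=b]\,I/M$, so for fixed $S$ and $F$,
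$$\mathbb E\|SPF\|^2=\|S\|^2\|F\|^2/M.\tag{B.2}$$
Let $J$ consist of the first $2r$ columns of $I_d$, and let $\gamma=200\epsilon/\beta^2$. Draw $\Pi$ uniformly from $\mathcal F$ and set
$$X_\Pi=J(I+\gamma\Pi),\qquad B=PX_\Pi+\Gamma,$$
where $\Gamma$ has independent $\mathcal N(0,1/M)$ entries.

We have $\mathbb E\|\Gamma\|^2=2r$ and $\mathbb E\|P^T\Gamma\|^2=2rd/M\le\epsilon^2r/10$. With probability at least $0.7$, the output $Z$ is $\epsilon$-accurate, $\rho^2\le20r$, and $\|X-X_\Pi\|\le\epsilon\sqrt r$. On this event $\tau(X)\le(1+\epsilon)\sqrt r$, so (2.2) gives
$$\|Z-X\|^2\le\big((1+\epsilon)^3+20\epsilon\big)r\le(1+24\epsilon)r.$$
Consequently $\|Z-X_\Pi\|^2\le(1+13\epsilon)^2r\le(1+43\epsilon)r$.

Let $\widehat\Pi$ be a rank-$r$ projector with $Z\widehat\Pi=Z$. Then
$$\|Z-X_\Pi\|^2\ge\|X_\Pi(I-\widehat\Pi)\|^2=r+(2\gamma+\gamma^2)\operatorname{tr}\big(\Pi(I-\widehat\Pi)\big)\ge r+\gamma\|\Pi-\widehat\Pi\|^2.$$
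It follows that $\|\Pi-\widehat\Pi\|<\beta\sqrt r/2$. The data $(P,S,SB)$ thus identify $\Pi$ with probability at least $0.7$.

Given $S$, observing $SB$ is equivalent to observing $S'B$, where the rows of $S'$ form an orthonormal basis of the row space of $S$. Conditionally on $(P,S)$, the Kullback–Leibler divergence between the observations for $\Pi$ and $\Pi'$ is $\frac M2\|S'P(X_\Pi-X_{\Pi'})\|^2$. By (B.2), its mean is at most
$$\tfrac m2\gamma^2\|\Pi-\Pi'\|^2\le m\gamma^2r.$$
By convexity, this also bounds the mutual information between $\Pi$ and the data. Fano's inequality gives $7r^2\le m\gamma^2r+\log2$. Hence $m\ge6r/\gamma^2=\Omega(r/\epsilon^2)$.

*The bound for TensorSketch.* Let each $A_t$ consist of the first $R$ columns of $I_s$. Consider the $\binom R2^q$ pairs $i,j\in[R]^q$ with $i_t<j_t$ for all $t$. Each pair is hashed to a common row with probability $1/m$.

These collision events are pairwise independent. Indeed, two distinct pairs have $\{i_t,j_t\}\ne\{i'_t,j'_t\}$ in some mode $t$. By 4-wise independence, $(h_t(i_t)-h_t(j_t),\ h_t(i'_t)-h_t(j'_t))$ is uniform on $\mathbb Z_m^2$, and it is independent of the other modes. Chebyshev's inequality therefore bounds the probability of no collision by $m/\binom R2^q$.

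Take $B=Pxe_1^T$ with $x$ standard Gaussian. Then $\mathrm{OPT}=0$, so success requires recovering $x$ exactly from $SPx$. After a collision, $SP$ has a nontrivial kernel, and exact recovery has conditional probability zero. Hence $0.9\le m/\binom R2^q$. ∎
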